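# A Weak Maximum Principle of Higher Order: the Regularity of Periodic Solutions of Separable Convex Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many smoothing and tracking problems ask for a minimizer of
$$F(u)=\int\Big[\Phi_0(u-g)+\sum_{i=m}^{n}\Phi_i(u^{(i)})\Big]dt,\qquad 1\le m\le n .$$
We consider scalar periodic functions, bounded data $g$, and convex lower semicontinuous functions $\Phi_i:\mathbb R\to[0,\infty]$ with $\Phi_i(0)=0$. No smoothness, growth or ellipticity is assumed. We prove that the relaxed problem, if feasible, has a minimizer with $\|u\|_\infty\le C_n\|g\|_\infty$, where $C_n$ depends only on $n$. More generally, each of its moduli of smoothness of order $k<m$ is at most $C_n$ times that of $g$. When $\Phi_0$ is quadratic, this holds for the modulus of continuity even if $m=1$. For quadratic $\Phi_0$ the resulting range $k\le\max\{1,m-1\}$ is optimal.

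## 1. Introduction

The theorems of Hilbert–Weierstrass and Tonelli–Morrey derive the regularity of a minimizer from the smoothness, nondegeneracy and growth of the integrand. Khoramian [8] considers their extension to derivatives of higher order. He asks in effect for two further things. One is to remove the smoothness of the integrand by approximation [8, Remark 3.6]. The other is to treat problems of the form
$$\|u-g\|_{L^2}^2+\lambda_1\|u\|_{Y_1}+\dots+\lambda_n\|u\|_{Y_n},\tag{1-1}$$
in which several smoothness penalties act together [8, Example 3.8]. Both call for estimates that survive when the integrand degenerates. The subject of this paper is estimates that do not depend on the integrand at all.

Let $\mathbb T$ be a circle of any length. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R$. A *penalty* is a convex lower semicontinuous function $\Phi:\mathbb R\to[0,\infty]$ with $\Phi(0)=0$. Given $1\le m\le n$, penalties $\Phi_0,\Phi_m,\dots,\Phi_n$ and $g\in L^\infty(\mathbb T)$, we study
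$$F(u)=\int_{\mathbb T}\Big[\Phi_0(u-g)+\sum_{i=m}^{n}\Phi_i(u^{(i)})\Big]dt .\tag{1-2}$$
This class contains sums of total variations and Sobolev energies of different orders, obstacle problems, and tracking problems with constraints on the control and the state. We measure regularity by the moduli of smoothness
$$\omega_0(g,h)=\|g\|_\infty,\qquad \omega_k(g,h)=\sup_{|s|\le h}\|\Delta_s^kg\|_\infty,\qquad \Delta_sg=g(\cdot+s)-g .$$

For $n=1$ and strictly convex $\Phi_0$, comparison of $u$ with constants and with its own translates gives $\omega_k(u,h)\le\omega_k(g,h)$ for $k=0,1$. This is the idea of the Hilbert–Haar theory [13]; see [5] for total variation denoising. It relies on truncation, which is unavailable when $n\ge2$. Indeed, the maximum principle with constant one already fails for second-order total variation [4, Section 2.3].

For higher order, Clarke and Vinter [6] and Bernis, Bettiol and Mariconda [2] give conditions under which the highest derivative of a given minimizer is bounded, locally or globally. Weak maximum principles for linear elliptic equations [1] have constants that depend on the operator. Boundedness in total variation regularization is studied in [3], and models mixing two orders in [11].

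The closest uniform estimates known to us involve a single order. Shadrin [12] bounds the orthogonal spline projector in the maximum norm independently of the knots. Lebair and Shen [9] use his theorem to obtain uniform Lipschitz dependence on the data for spline fits with one nonnegative derivative, under conditions on the knots and design points. We know of no earlier estimate that is uniform over the class (1-2).

We prove the following, with a constant $C_n$ that depends only on $n$. The functional is understood in the relaxed sense of Section 4 and is assumed not to be identically infinite.

**(A)** For arbitrary penalties, (1-2) has a minimizer such that
$$\omega_k(u,h)\le C_n\,\omega_k(g,h)\qquad\text{for all }h>0\tag{1-3}$$
whenever $0\le k\le m-1$.

**(B)** If $\Phi_0(s)=s^2/2$, the minimizer is unique, and (1-3) holds for $k=1$ even when $m=1$.

**(C)** For $\Phi_0(s)=s^2/2$ and every $m$, (1-3) can fail for all $k>\max\{1,m-1\}$.

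The constant is independent of the penalties, of their relative sizes and of the period. These are estimates for one minimizer; we make no claim about the difference of two minimizers.

Growth conditions are replaced by the elementary inequality $\Phi'(a)b\le\Phi'(a)a+\Phi'(b)b$, applied to the values of $u^{(i)}$ at two different points. In Section 2 we combine it with the standard method of exponentially weighted energy estimates to prove (A) for regular penalties. Statement (B) is harder, because the first-order term may be arbitrarily stronger than the others without making $u$ Lipschitz. In Section 3 we show that the taut string description of first-order problems (see [10]) persists up to a bounded error, and we treat the remaining scales by a blow-up argument. Section 4 passes to arbitrary penalties and proves (C).

## 2. Regularity below the lowest penalized order

Throughout, $C$ denotes positive constants depending only on $n$, and integrals without limits are over $\mathbb R$. We use the following standard facts [7, Chapters 2 and 6]:
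$$\omega_m(g,h)\le2^{m-k}\omega_k(g,h)\ \ (k\le m),\qquad \omega_k(g,\lambda h)\le(1+\lambda)^k\omega_k(g,h),\qquad \omega_k(g,h)\le h^k\|g^{(k)}\|_\infty .$$
We also use Whitney's theorem: for $1\le k\le n$, on each interval of length $2h$ a continuous $g$ is within $C\omega_k(g,h)$ of a polynomial of degree less than $k$.

Call a penalty *regular* if it is $C^1$, strictly convex, and lies between two positive multiples of $s^2$. In Sections 2 and 3 all penalties are regular and $g$ is smooth. Then $F$ has a unique minimizer $u\in W^{n,2}(\mathbb T)$, and
$$\int_{\mathbb T}\Big[\Phi_0'(u-g)\varphi+\sum_{i=m}^n\Phi_i'(u^{(i)})\varphi^{(i)}\Big]dt=0\qquad\text{for }\varphi\in W^{n,2}(\mathbb T).\tag{2-1}$$
By periodization, the same identity holds over $\mathbb R$ for $\varphi=\chi y$, where $y\in W^{n,2}(\mathbb T)$ and $\chi$ is smooth and decays exponentially together with its derivatives.

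We first need an interpolation inequality that uses only one sign of the highest derivative.

**Lemma 2.1.** *Let $0\le l<j\le n$, $\varsigma\in\{-1,1\}$, $r>0$ and $y\in W^{j,1}_{\rm loc}(\mathbb R)$. Then for every $x$,*
$$r^l|y^{(l)}(x)|+r^{j-1}\int_{x-r/2}^{x+r/2}|y^{(j)}|\le\frac Cr\int_{x-r}^{x+r}\Big(|y|+r^j(\varsigma y^{(j)})_+\Big).$$

*Proof.* By scaling, take $x=0$ and $r=1$. Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. Then
$$\int\zeta|y^{(j)}|=2\int\zeta(\varsigma y^{(j)})_+-(-1)^j\varsigma\int\zeta^{(j)}y .$$
This bounds the second term. The first is then bounded by the Sobolev inequality $\|y^{(l)}\|_\infty\le C(\|y\|_1+\|y^{(j)}\|_1)$ on $[-\frac12,\frac12]$. ∎

The next two lemmas share the following setting. Let $S\subseteq\{1,\dots,n\}$ be nonempty, and let $\Psi_j$, $j\in S$, be regular penalties. Let $y\in W^{\max S,2}(\mathbb T)$ and $f_j\in L^2(\mathbb T)$. Assume
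$$\max_{j\in S,\ \pm}\Psi_j(\pm1)=1,\qquad |y|\le2,\qquad |f_j-y^{(j)}|\le\mu\le\tfrac12,\tag{2-2}$$
and put $E=\sum_{j\in S}\Psi_j(f_j)$.

**Lemma 2.2.** *There is $R\ge1$, depending only on $n$, such that the weights $\chi_x(t)=1/\cosh((t-x)/R)$ satisfy*
$$\sum_{j\in S}\int\Psi_j'(f_j)\,(\chi_xy)^{(j)}\ \ge\ \frac14\int\chi_xE-\frac14\int\chi_x|y|-C\mu .$$

*Proof.* Fix $j$ and write $\Psi=\Psi_j$, $f=f_j$, $z=\Psi'(f)$ and $e=zf$. Convexity gives
$$z(t)s\le e(t)-\Psi(f(t))+\Psi(s)\qquad\text{for all }s\in\mathbb R .$$
Taking $s=0$, $s=\pm1$ and $s=f(t')$ in turn, we obtain
$$e\ge\Psi(f)\ge0,\qquad |z|\le e+1,\qquad z(t)f(t')\le e(t)+e(t').\tag{2-3}$$
In particular $zy^{(j)}\ge(1-\mu)e-\mu$.

Let $l<j$. Apply Lemma 2.1 at the point $t$, with $r=1$ and with $\varsigma$ the sign of $z(t)$. We have $(\varsigma y^{(j)})_+\le(\varsigma f)_++\mu$. Moreover, (2-3) gives
$$|z(t)|\,(\varsigma f(t'))_+\le e(t)+e(t'),\qquad |z(t)|\,(|y(t')|+\mu)\le3e(t)+|y(t')|+\mu .$$
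Therefore
$$|z(t)\,y^{(l)}(t)|\le Ce(t)+C\int_{t-1}^{t+1}\big(e+|y|+\mu\big).$$

For $R\ge1$ we have $|\chi_x^{(i)}|\le C\chi_x/R$ for $1\le i\le n$, and $\chi_x(t)\le3\chi_x(t')$ for $|t-t'|\le1$. Leibniz's rule and Fubini's theorem now give
$$\int z\,(\chi_xy)^{(j)}\ge\Big(\frac12-\frac CR\Big)\int\chi_xe-\frac CR\int\chi_x|y|-C\mu\int\chi_x ,$$
with $C$ independent of $R$. Sum over $j$, fix $R$ large, and use $e\ge\Psi(f)$ and $\int\chi_x=\pi R$. ∎

The weights $\chi_x$ are fixed from now on. Note that $\chi_x\ge\frac12$ on $[x-1,x+1]$.

**Lemma 2.3.** *Let $j\in S$ be an index at which the maximum in (2-2) is attained, and let $\mathcal E=\int_{x-1}^{x+1}(|y|+E)$. Then*
$$|y(x)|\le C\big(\mathcal E^{1/2}+\mathcal E\big),\qquad \max_{l<j}|y^{(l)}(x)|+\int_{x-1/2}^{x+1/2}|y^{(j)}|\le C(1+\mathcal E).$$

*Proof.* Let $\Psi_j(\varsigma)=1$, where $\varsigma=\pm1$. By convexity $\Psi_j(s)\ge\varsigma s$ whenever $\varsigma s\ge1$. Hence $(\varsigma y^{(j)})_+\le2+E$, and Lemma 2.1 with $r=1$ gives the second estimate. For $0<r\le1$ the same lemma gives $|y(x)|\le C(r+\mathcal E/r)$. Optimizing in $r$ gives the first estimate. ∎

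We now attach a length to each amplitude. Let $\theta\in(0,\frac12)$ be a constant, to be fixed in the next lemma. For $A>0$ define $V_A>0$ and $h_A>0$ by
$$V_A=\frac1\theta\min_\pm\Phi_0(\pm\theta A),\qquad \max_{m\le i\le n,\ \pm}\Phi_i(\pm Ah_A^{-i})=V_A .\tag{2-4}$$
As a function of the length, the maximum is continuous and decreases strictly from $\infty$ to $0$. So $h_A$ is well defined and continuous in $A$.

**Lemma 2.4.** *The constant $\theta$ can be chosen, depending only on $n$, so that the following holds. If $\|u-g\|_\infty\le A$ and $\omega_m(g,h_A)\le\theta^2A$, then*
$$\|u-g\|_\infty\le\frac A2,\qquad \|u^{(k)}\|_\infty\le Ch_A^{-k}\big(A+\omega_k(g,h_A)\big)\quad(0\le k<m).$$

*Proof.* Replace $u(t)$, $g(t)$ and $\Phi_i(s)$ by $u(h_At)/A$, $g(h_At)/A$ and $\Phi_i(Ah_A^{-i}s)/V_A$. This reduces us to $A=h_A=V_A=1$. If necessary, replace also $u,g,\Phi_i(s)$ by $-u,-g,\Phi_i(-s)$, so that $\Phi_0(\theta)=\theta\le\Phi_0(-\theta)$. By convexity,
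$$\Phi_0(s)\ge|s|-\theta\quad(s\in\mathbb R),\qquad \Phi_0(s)\le\theta\quad(0\le s\le\theta).\tag{2-5}$$

Fix $\kappa\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,n$. Convolution with $\kappa$ reproduces polynomials of degree at most $n$. Whitney's theorem therefore gives
$$\|g*\kappa-g\|_\infty\le C\omega_m(g,1),\qquad \|(g*\kappa)^{(i)}\|_\infty\le C\omega_k(g,1)\quad(0\le k\le i\le n).$$
Put $v=g*\kappa+\theta/2$ and $y=u-v$. Since $\omega_m(g,1)\le\theta^2$, for small $\theta$ we have $0\le v-g\le\theta$, and $|v^{(i)}|\le\theta$ for $m\le i\le n$. Thus (2-2) holds with $S=\{m,\dots,n\}$, $\Psi_i=\Phi_i$, $f_i=u^{(i)}$ and $\mu=\theta$.

By convexity and (2-5),
$$\Phi_0'(u-g)\,y\ge\Phi_0(u-g)-\Phi_0(v-g)\ge|y|-3\theta .$$
Test (2-1) with $\chi_xy$ and apply Lemma 2.2. The result is
$$\int\chi_x\big(|y|+E\big)\le C\theta\qquad\text{for every }x,$$
with $C$ independent of $\theta$. Lemma 2.3 gives $|u-g|\le\theta+C\theta^{1/2}$, which is at most $\frac12$ for small $\theta$. It also gives $|y^{(k)}|\le C$ for $k<m$. Since $|v^{(k)}|\le1+C\omega_k(g,1)$, the proof is complete. ∎

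The main result of this section follows by choosing the right amplitude.

**Theorem 2.5.** *Let the penalties be regular and let $g$ be smooth. Then the minimizer of (1-2) satisfies (1-3) for $0\le k\le m-1$.*

*Proof.* Let $A_*$ be the supremum of those $A>0$ for which $\omega_m(g,h_A)\ge\theta^2A$, and put $A_*=0$ if there are none. It is finite because $\omega_m(g,h)\le2^m\|g\|_\infty$.

We have $\|u-g\|_\infty\le A_*$. Otherwise Lemma 2.4 would apply with $A=\|u-g\|_\infty$ and give $A\le A/2$. If $A_*=0$, then $u=g$ and we are done.

Suppose $A_*>0$ and put $h_*=h_{A_*}$. By continuity, $\omega_m(g,h_*)=\theta^2A_*$. So Lemma 2.4 applies at $A_*$ and yields
$$\|u-g\|_\infty\le C\omega_k(g,h_*),\qquad \|u^{(k)}\|_\infty\le Ch_*^{-k}\omega_k(g,h_*).$$
For $h\ge h_*$ we conclude that
$$\omega_k(u,h)\le\omega_k(g,h)+2^k\|u-g\|_\infty\le C\omega_k(g,h).$$
For $h\le h_*$ we conclude that
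$$\omega_k(u,h)\le C(h/h_*)^k\,\omega_k(g,h_*)\le C\omega_k(g,h).\qquad∎$$

## 3. Regularity in the presence of a first-order penalty

In this section $m=1$, $n\ge2$ and $\Phi_0(s)=s^2/2$. Put
$$w=u',\qquad \psi=\Phi_1',\qquad \Psi_j=\Phi_{j+1}\quad(1\le j\le n-1).$$
Then $w$ is continuous, and $\psi$ is an increasing homeomorphism of $\mathbb R$ with $\psi(0)=0$.

By (2-1), $u-g$ has mean zero. Let $Z$ be the periodic function with
$$Z'=u-g,\qquad \int_{\mathbb T}Z=\int_{\mathbb T}\psi(w).$$
Integrating by parts in (2-1), we obtain
$$\int_{\mathbb T}\Big[(\psi(w)-Z)\,\xi+\sum_{j=1}^{n-1}\Psi_j'(w^{(j)})\,\xi^{(j)}\Big]dt=0\qquad\text{for }\xi\in W^{n-1,2}(\mathbb T).\tag{3-1}$$
Indeed, this holds for $\xi=\varphi'$ by (2-1), and for constant $\xi$ by the choice of $Z$.

Suppose $L=\|w\|_\infty>0$. Replace $u(t)$, $g(t)$ and $\Phi_i(s)$ by $u(ht)/(Lh)$, $g(ht)/(Lh)$ and $\Phi_i(Lh^{1-i}s)/(Lh)^2$. This changes neither $\Phi_0$ nor the inequality (1-3). For a suitable $h>0$ it gives
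$$\|w\|_\infty=1,\qquad \max_{1\le j<n,\ \pm}\Psi_j(\pm1)=1.\tag{3-2}$$
We call such a problem *normalized*. The normalization places no restriction on the size of $\psi$.

Put $E=\sum_j\Psi_j(w^{(j)})$. Let $b(\zeta)$ be the point of $[-1,1]$ nearest to $\psi^{-1}(\zeta)$. The function $b$ is nondecreasing.

**Lemma 3.1.** *Assume (3-1) and (3-2), where $\psi$ is any increasing homeomorphism of $\mathbb R$ and $Z$ is any continuous periodic function. Then for $x\in\mathbb R$ and any constant $\ell\in[-1,1]$,*
$$\int\chi_x\Big[(\psi(w)-Z(x))(w-\ell)+\tfrac14E\Big]\le\int\chi_x\Big(\tfrac14+|Z-Z(x)|\Big)|w-\ell| .\tag{3-3}$$
*For $V>0$, let $D=[\,b(Z(x)-V),\,b(Z(x)+V)\,]$. Then*
$$\int\chi_x\Big[V\operatorname{dist}(w,D)+\tfrac14E\Big]\le\int\chi_x\Big(\tfrac14+|Z-Z(x)|\Big)\,|w-b(Z(x))| .\tag{3-4}$$

*Proof.* Test (3-1) with $\chi_x(w-\ell)$, and use Lemma 2.2 with $y=w-\ell$ and $\mu=0$. This gives (3-3).

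Now take $\ell=b(Z(x))$. Then $(\psi(s)-Z(x))(s-\ell)\ge0$ for all $s\in[-1,1]$. If such an $s$ lies to the right of $D$, then $\psi(s)-Z(x)\ge V$ and $s-\ell\ge\operatorname{dist}(s,D)$. The case of $s$ to the left of $D$ is symmetric. So (3-4) follows from (3-3). ∎

The next two lemmas concern data satisfying
$$|g(t)-g(s)|\le\eta+\varepsilon|t-s|\qquad(s,t\in\mathbb R),\qquad\text{where }\eta\ge0,\ \ 0\le\varepsilon\le1.\tag{3-5}$$
For a normalized problem this implies
$$|Z'(t)-Z'(x)|\le\eta+2|t-x|,\qquad |Z(t)-Z(x)|\le\big(|Z'(x)|+\eta\big)|t-x|+|t-x|^2.\tag{3-6}$$

The first lemma deals with large scales. Its proof shows that $u$ is almost convex where it lies well above $g$, and almost concave where it lies well below.

**Lemma 3.2.** *If a normalized problem satisfies (3-5) with $\eta\ge1$, then*
$$|u(t)-u(s)|\le C\eta+\varepsilon|t-s|\qquad(s,t\in\mathbb R).$$

*Proof.* Let $K\ge6$ be a constant to be chosen. Let $J=(t_0,t_1)$ be a component of $\{Z'>K^2\eta\}$. It is bounded because $Z'$ is periodic with mean zero.

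For $x\in J$, (3-6) gives $Z'\ge Z'(x)/2$ on $[x-K,x+K]$. Hence $\ell(t)=b(Z(t))$ is nondecreasing on $[t_0-K,t_1+K]$. Moreover, with $V=KZ'(x)/2$, the interval $D$ of Lemma 3.1 lies in $[\ell(x-K),\ell(x+K)]$.

Since $Z'(x)\ge\eta\ge1$, (3-6) also gives
$$\tfrac14+|Z(t)-Z(x)|\le CZ'(x)(1+|t-x|)^2 .$$
Dividing (3-4) by $V$, we find
$$\int\chi_x|w-\ell(x)|\le C\big[\ell(x+K)-\ell(x-K)\big]+\frac CK\int\chi_x(t)(1+|t-x|)^2|w(t)-\ell(x)|\,dt,\tag{3-7}$$
with $C$ independent of $K$.

We integrate (3-7) over $x\in J$. The bracket telescopes, and its integral is at most $4K$. Put
$$I(s)=\int_J|w(x+s)-\ell(x)|\,dx=\int_{J+s}|w(t)-\ell(t-s)|\,dt .$$
Then $|I(s)-I(0)|\le4|s|$. Indeed, monotonicity gives $\int_{J\cap(J+s)}|\ell(t)-\ell(t-s)|\,dt\le2|s|$, and the remaining parts of $I(s)$ and $I(0)$ both lie in $[0,2|s|]$. Thus (3-7) yields
$$I(0)\le CK+\frac CK\,I(0).$$
Fix $K$, depending only on $n$, so that the last term is absorbed. Then $\int_J|w-\ell|\le C$. Consequently $|u-U|\le C$ on $\overline J$, where
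$$U(t)=u(t_0)+\int_{t_0}^t\ell$$
is convex.

Let $s<t$ belong to $\overline J$. The function $u-g$ attains its minimum over $\overline J$ at both endpoints, so $u(t_1)-u(s)\le g(t_1)-g(s)$. By convexity,
$$U(t)-U(s)\le\frac{t-s}{t_1-s}\big(U(t_1)-U(s)\big)\le\frac{t-s}{t_1-s}\big(C\eta+\varepsilon(t_1-s)\big)\le C\eta+\varepsilon(t-s).$$
Using $t_0$ instead of $t_1$ bounds $U(s)-U(t)$ in the same way. So the assertion holds on $\overline J$. By a change of sign, it holds on the closure of each component of $\{Z'<-K^2\eta\}$.

By (3-5), it also holds for any two points at which $|u-g|\le K^2\eta$. Every interval $[s,t]$ splits into at most three subintervals whose endpoints fall under one of these cases. Adding the estimates proves the lemma. ∎

The second lemma says that a normalized problem cannot have almost constant data.

**Lemma 3.3.** *There is $c\in(0,1]$, depending only on $n$, such that every normalized problem satisfying (3-5) has $\max\{\eta,\varepsilon\}\ge c$.*

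*Proof.* Otherwise there is a sequence of normalized problems, possibly with different periods, along which $\eta,\varepsilon\to0$. We suppress the index and pass to subsequences freely. We may assume $\eta\le1$ and, after a translation, $|w(0)|=1$.

*Step 1. For each $\delta\in(0,1)$ there is a constant $B_\delta$ such that, eventually,*
$$\max Z\le\psi(\delta)+B_\delta,\qquad \min Z\ge\psi(-\delta)-B_\delta .\tag{3-8}$$

Let $x$ be a maximum point of $Z$, and suppose $V=Z(x)-\psi(\delta)>0$. Since $Z'(x)=0$, the right side of (3-4) is at most $C$ by (3-6). The left endpoint of $D$ is $\delta$. Therefore $\int_{x-1}^{x+1}(\delta-w)_+\le C/V$, and
$$0\ge Z(x+1)+Z(x-1)-2Z(x)=\int_0^1\Big[\int_{x-s}^{x+s}w-g(x+s)+g(x-s)\Big]ds\ge\delta-\frac CV-\eta-\varepsilon .$$
So eventually $V\le2C/\delta$. The bound for $\min Z$ is symmetric.

*Step 2. Rescaling at the origin.*

We may assume that either $Z'(0)$ is bounded or $|Z'(0)|\to\infty$. In the first case put $P=r=1$. In the second put $P=|Z'(0)|\ge1$, and define $r\in(0,1]$ by $\max_{j,\pm}\Psi_j(\pm r^{-j})=P$. Set
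$$\hat w(t)=w(rt),\qquad \hat Z(t)=\frac{Z(rt)-Z(0)}P,\qquad \hat\psi=\frac{\psi-Z(0)}P,\qquad \hat\Psi_j(s)=\frac{\Psi_j(r^{-j}s)}P ,$$
and $\hat E=\sum_j\hat\Psi_j(\hat w^{(j)})$. These objects satisfy (3-1) and (3-2), so Lemma 3.1 applies to them.

By (3-6), $|\hat Z(t)|\le M(1+t^2)$ with $M$ independent of the index. By (3-8), eventually
$$\hat\psi(\delta)\ge-B_\delta,\qquad \hat\psi(-\delta)\le B_\delta .\tag{3-9}$$
The right side of (3-4) at $x=0$ is bounded, so $\int\chi_0\hat E$ is bounded. Taking $V=\hat\psi(\delta)$ or $V=-\hat\psi(-\delta)$ in (3-4), we also get
$$\begin{aligned}\hat\psi(\delta)\to+\infty\ &\Longrightarrow\ (\hat w-\delta)_+\to0\ \text{ in }L^1_{\rm loc},\\ \hat\psi(-\delta)\to-\infty\ &\Longrightarrow\ (-\hat w-\delta)_+\to0\ \text{ in }L^1_{\rm loc}.\end{aligned}\tag{3-10}$$

*Step 3. Along a subsequence, $\hat w\to0$ in $L^1_{\rm loc}$.*

Suppose first that $P\to\infty$. By (3-6), $Z'$ keeps its sign and $|Z'|\ge P/2$ on $[-P/8,P/8]$. So both $\max Z-Z(0)$ and $Z(0)-\min Z$ are at least $P^2/16$. By (3-8), $\hat\psi(\pm\delta)\to\pm\infty$ for every $\delta$, and (3-10) proves the claim.

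Now suppose that $Z'(0)$ is bounded, so that $\hat w=w$. By Lemma 2.3, a subsequence of $w$ is bounded in $W^{j,1}_{\rm loc}$ for some $j\ge1$. Hence we may assume $w\to\bar w$ in $L^1_{\rm loc}$. Since
$$Z'(t)=Z'(0)+\int_0^tw-\big(g(t)-g(0)\big),$$
we may also assume $\hat Z\to\bar Z$ locally uniformly, with $\bar Z''=\bar w$. Finally, we may assume that $\hat\psi(\pm\delta)$ converge in $[-\infty,\infty]$ for $\delta=\frac12,\frac13,\dots$. Consider the two conditions

- (U): $\hat\psi(\delta)\to+\infty$ for all these $\delta$;
- (L): $\hat\psi(-\delta)\to-\infty$ for all these $\delta$.

If (U) holds, $\bar Z$ is concave by (3-10). If (U) fails, $\bar Z$ is bounded above by (3-8). Likewise, $\bar Z$ is convex if (L) holds and bounded below if (L) fails. A convex function on $\mathbb R$ that is bounded above is constant, and so is a concave function that is bounded below. Thus $\bar w=0$ as soon as one of (U) and (L) holds.

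Suppose that both fail. Then $\psi(\delta)-\psi(-\delta)\le M'$ for some fixed $\delta>0$ and $M'\ge1$. Since $\psi(0)=0$, this gives $\Phi_1(s)\le M'|s|$ for $|s|\le\delta$.

We show that $A=\|u-g\|_\infty\to0$. If not, we may assume that $A$ is bounded away from zero. The first conclusion of Lemma 2.4 is false for this $A$, so
$$\theta^2A<\omega_1(g,h_A)\le\eta+\varepsilon h_A .$$
Hence $A/h_A\to0$ and $h_A\to\infty$. By (2-4), (3-2) and convexity, eventually
$$\tfrac12\theta A^2=\max_{1\le i\le n,\ \pm}\Phi_i(\pm Ah_A^{-i})\le M'A/h_A .$$
This forces $A\to0$, a contradiction. So $Z'\to0$ uniformly, and again $\bar w=0$.

*Step 4. The energy tends to zero.*

Fix $\delta\in(0,1)$, and let $\ell$ be the point of $[-\delta,\delta]$ nearest to $\hat\psi^{-1}(0)$. Then $\ell\,\hat\psi(\ell)\le0$, and $|\hat\psi(\ell)|\le B_\delta$ by (3-9). Therefore
$$\hat\psi(\hat w)(\hat w-\ell)\ge\hat\psi(\ell)(\hat w-\ell)\ge-B_\delta|\hat w| .$$
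Inequality (3-3) at $x=0$ now gives
$$\frac14\int\chi_0\hat E\le B_\delta\int\chi_0|\hat w|+(M+1)\int\chi_0\,(1+t^2)\big(|\hat w|+\delta\big).$$
Since $|\hat w|\le1$, Step 3 shows that $\limsup\int\chi_0\hat E\le C(M+1)\delta$. As $\delta$ is arbitrary, $\int_{-1}^1(|\hat w|+\hat E)\to0$. Lemma 2.3 then gives $\hat w(0)\to0$, which contradicts $|\hat w(0)|=1$. ∎

The two lemmas together cover all scales.

**Theorem 3.4.** *Let $m=1$, $n\ge2$ and $\Phi_0(s)=s^2/2$. Let $\Phi_1,\dots,\Phi_n$ be regular and let $g$ be smooth. Then the minimizer of (1-2) satisfies $\omega_1(u,h)\le C\omega_1(g,h)$ for all $h>0$.*

*Proof.* If $u$ is constant there is nothing to prove, so we may assume that the problem is normalized. Fix $h$, and put $\eta=\omega_1(g,h)$ and $\varepsilon=\eta/h$.

If $\varepsilon\ge c$, then $\omega_1(u,h)\le h\le\eta/c$.

If $\varepsilon<c$, then (3-5) holds, and Lemma 3.3 gives $\eta\ge c$. Apply Lemma 3.2 with $\eta/c$ in place of $\eta$. It gives $\omega_1(u,h)\le C\eta/c+\varepsilon h\le C\eta$. ∎

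## 4. Regularity of the weak solution

For general penalties, the derivatives in (1-2) need not be functions. Let $\rho_r$ be a standard nonnegative mollifier. For $u\in L^2(\mathbb T)$ define
$$F(u)=\int_{\mathbb T}\Phi_0(u-g)+\sum_{i=m}^nJ_i(u),\qquad J_i(u)=\sup_{r>0}\int_{\mathbb T}\Phi_i\big((u*\rho_r)^{(i)}\big).\tag{4-1}$$
If $u\in W^{i,1}(\mathbb T)$, then $J_i(u)=\int_{\mathbb T}\Phi_i(u^{(i)})$ by Jensen's inequality and Fatou's lemma. If $\Phi_i(s)=|s|$, then $J_i(u)$ is the total variation $|D^iu|(\mathbb T)$. Each term of (4-1) is convex and lower semicontinuous on $L^2(\mathbb T)$, hence weakly lower semicontinuous.

**Theorem 4.1.** *For each $n\ge1$ there is a constant $C_n$ with the following property. Let $1\le m\le n$, let $\Phi_0,\Phi_m,\dots,\Phi_n$ be arbitrary penalties, and let $g\in L^\infty(\mathbb T)$. Suppose that the functional (4-1) is not identically $+\infty$.*

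*(i) It has a minimizer $u\in L^2(\mathbb T)$ such that*
$$\omega_k(u,h)\le C_n\,\omega_k(g,h)\qquad\text{for all }h>0\text{ and }0\le k\le m-1 .$$
*In particular $\|u\|_\infty\le C_n\|g\|_\infty$. If $\Phi_0$ is strictly convex, $u$ is the only minimizer.*

*(ii) If $\Phi_0(s)=s^2/2$, the estimate holds for $0\le k\le\max\{1,m-1\}$.*

*Proof.* If $n=1$, add the penalty $\Phi_2=0$. For $\tau>0$ let
$$\Phi_i^\tau(s)=\inf_{s'}\Big[\Phi_i(s')+\frac{|s-s'|^2}{2\tau}\Big]$$
be the Moreau envelope. It is convex and $C^1$, satisfies $0\le\Phi_i^\tau(s)\le s^2/(2\tau)$, and increases to $\Phi_i$ as $\tau\downarrow0$.

Let $F^\tau$ be the functional (4-1) with these penalties. For $\sigma>0$, let $F^{\tau,\sigma}$ be the functional with the regular penalties $\Phi_i^\tau(s)+\sigma s^2$ and the smooth datum $g*\rho_\sigma$. In case (ii), leave $\Phi_0$ unchanged in both definitions.

Mollification does not increase $\omega_k$. By Theorems 2.5 and 3.4, the minimizers $u^{\tau,\sigma}$ of $F^{\tau,\sigma}$ in $W^{n,2}(\mathbb T)$ satisfy all the asserted estimates. In particular they are uniformly bounded. The estimates are preserved under weak-* limits in $L^\infty$.

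Let $u^\tau$ be such a limit along a sequence $\sigma\to0$. For $v\in L^2(\mathbb T)$ and $r>0$, lower semicontinuity gives
$$F^\tau(u^\tau)\le\liminf_{\sigma\to0}F^{\tau,\sigma}(u^{\tau,\sigma})\le\lim_{\sigma\to0}F^{\tau,\sigma}(v*\rho_r)\le\int_{\mathbb T}\Phi_0^\tau(v*\rho_r-g)+\sum_iJ_i(v).$$
The last integral is continuous with respect to $L^2$ convergence. Letting $r\to0$, we obtain $F^\tau(u^\tau)\le F(v)$.

Now let $u$ be a weak-* limit of $u^\tau$ along a sequence $\tau\to0$. For fixed $\tau'>0$,
$$F^{\tau'}(u)\le\liminf_{\tau\to0}F^{\tau'}(u^\tau)\le\liminf_{\tau\to0}F^{\tau}(u^\tau)\le\inf F .$$
By monotone convergence, $F=\sup_{\tau'}F^{\tau'}$. So $u$ minimizes $F$. Uniqueness for strictly convex $\Phi_0$ follows by comparing two minimizers with their average. ∎

**Remark 4.2.** Let $k\ge1$ be in the range of Theorem 4.1. Dividing the estimate by $h^k$ and letting $h\to0$ gives
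$$\|u^{(k)}\|_\infty\le C_n\|g^{(k)}\|_\infty\qquad\text{for }g\in W^{k,\infty}(\mathbb T).$$
For $0<\alpha\le1$, the class $C^{k-1,\alpha}$ is characterized by $\omega_k(g,h)=O(h^{k-1+\alpha})$ [7, Chapter 2]. So this class is also inherited by $u$. In case (ii), continuous data always give a continuous minimizer.

**Remark 4.3.** Two of the boundary value problems in [8] reduce to the periodic one. Let the penalties be regular and even, and let $g$ be continuous on $[a,b]$.

Suppose we impose $u^{(i)}(a)=u^{(i)}(b)=0$ for all odd $i<n$. By uniqueness, the even periodic extension of the minimizer solves the periodic problem for the even extension of $g$. If we impose these conditions for all even $i<n$, and $g(a)=g(b)=0$, the same is true of the odd extensions.

These extensions preserve $\omega_0$ and at most double $\omega_1$. So the conclusions of Theorem 4.1 with $k\le1$ carry over to $[a,b]$.

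**Remark 4.4.** The penalties cannot be allowed to depend on $t$ in Theorem 4.1(ii), even for $n=1$. Take period $2\pi$, $g=\cos t$, and the penalty $a(t)|u'|^2$, with $a=1/\sigma$ on $(0,\pi)$ and $a=\sigma$ on $(\pi,2\pi)$. As $\sigma\to0$, the minimizers converge in $L^2$ to the function equal to $0$ on $(0,\pi)$ and to $\cos t$ on $(\pi,2\pi)$. This limit is discontinuous.

**Example 4.5 (the range of $k$ is optimal).** Take period $2\pi$, and consider
$$F(u)=\tfrac12\|u-g\|_2^2+\lambda|D^mu|(\mathbb T),$$
all other penalties being zero. Suppose that $z\in W^{m,2}(\mathbb T)$ satisfies
$$g-u=(-1)^mz^{(m)},\qquad |z|\le\lambda,\qquad \int_{\mathbb T}z\,d(D^mu)=\lambda|D^mu|(\mathbb T).\tag{4-2}$$
Then $\int_{\mathbb T}(g-u)v\le\lambda|D^mv|(\mathbb T)$ for all $v$, with equality at $v=u$. Hence $u$ is the minimizer.

Let $m\ge2$. Choose $u$ with mean zero and $D^mu=\delta_0-\delta_\pi$, a difference of Dirac masses. Let $z_0$ be periodic with $(-1)^mz_0^{(m)}=-u$. Then $z_0\in C^2$. Choose a trigonometric polynomial $p$ such that $z_0+p$ and its derivative vanish at $0$ and $\pi$. For large $\lambda$ we have $|z_0+p|\le\lambda(1-|\cos t|)$. Then (4-2) holds with
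$$z=z_0+p+\lambda\cos t,\qquad g=(-1)^m(p+\lambda\cos t)^{(m)} .$$
Here $g$ is a trigonometric polynomial, while $u^{(m-1)}$ has jumps. So (1-3) fails for every $k\ge m$, whatever the constant.

Let $m=1$. Take $g=\cos t$, and let $u$ be $g$ truncated at the levels $\pm\frac12$. Then (4-2) holds with $z(t)=\int_0^t(u-g)$ and $\lambda=\int_0^{\pi/3}(\cos t-\frac12)\,dt$. Since $u$ has corners, (1-3) fails for every $k\ge2$.

**Example 4.6 (several seminorms).** Consider (1-1) in the form
$$G(u)=\tfrac12\|u-g\|_2^2+\sum_{i=m}^n\lambda_i\|u^{(i)}\|_{L^{p_i}(\mathbb T)},\qquad \lambda_i>0,\quad 1\le p_i\le\infty,$$
where $p_i=1$ means total variation. Let $u$ be its minimizer. If $u$ is constant, it is the mean of $g$, and (1-3) is clear.

Otherwise $a_i=\|u^{(i)}\|_{p_i}>0$ for each $i$. For $p_i<\infty$ put $\Phi_i(s)=\lambda_ia_i^{1-p_i}|s|^{p_i}/p_i$. For $p_i=\infty$ let $\Phi_i$ be $0$ on $[-a_i,a_i]$ and $+\infty$ elsewhere. By the concavity of $x\mapsto x^{1/p}$, we have $G\le F+\text{const}$, with equality at $u$. So $u$ minimizes $F$.

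Thus (1-3) holds for $k\le\max\{1,m-1\}$, with a constant independent of all the weights $\lambda_i$ and exponents $p_i$.

**Example 4.7 (optimal control).** Consider the periodic tracking problem
$$\text{minimize }\int_{\mathbb T}\big[\tfrac12|x-g|^2+\Phi(v)\big]dt,\qquad x^{(n)}=v\in U_n,\qquad x^{(i)}\in U_i\quad(m\le i<n).$$
Here $\Phi$ is a penalty, the $U_i$ are closed intervals containing $0$, and $U_n$ is bounded. Absorb the constraints into the penalties. Finite energy then forces $x\in W^{n,\infty}$, so no relaxation occurs. By Theorem 4.1, the optimal trajectory satisfies
$$\|x^{(k)}\|_\infty\le C_n\|g^{(k)}\|_\infty\qquad\text{for }k\le\max\{1,m-1\},\ g\in W^{k,\infty}(\mathbb T),$$
uniformly in the control cost and in all the constraint intervals.

## 5. Conclusion

For scalar periodic problems of the separable form (1-2), the maximum principle of the first-order theory survives in every order, up to a constant depending only on that order. The same is true of the preservation of smoothness below the lowest penalized derivative. With a quadratic error term, the modulus of continuity is always preserved up to such a constant, and the uniform estimate (1-3) holds exactly for $k\le\max\{1,m-1\}$. None of the smoothness, nondegeneracy or growth hypotheses of the classical theorems is needed.

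We have not treated free endpoints, integrands that couple different derivatives, or statement (B) for a nonquadratic error term. The proof of Lemma 3.3 is by compactness, so it gives no explicit value for the constant in (B).

## References

[1] S. Agmon, Maximum theorems for solutions of higher order elliptic equations, *Bull. Amer. Math. Soc.* 66 (1960), 77–80.

[2] J. Bernis, P. Bettiol, C. Mariconda, Higher order problems in the calculus of variations: Du Bois-Reymond condition and regularity of minimizers, *J. Convex Anal.* 27 (2020), 179–204.

[3] K. Bredies, J. A. Iglesias, G. Mercier, Boundedness and unboundedness in total variation regularization, arXiv:2203.03264.

[4] M. Burger, Y. Korolev, S. Parisotto, C.-B. Schönlieb, Total variation regularisation with spatially variable Lipschitz constraints, arXiv:1912.02768.

[5] V. Caselles, A. Chambolle, M. Novaga, Regularity for solutions of the total variation denoising problem, *Rev. Mat. Iberoam.* 27 (2011), 233–252.

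[6] F. H. Clarke, R. B. Vinter, A regularity theory for variational problems with higher order derivatives, *Trans. Amer. Math. Soc.* 320 (1990), 227–251.

[7] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[8] S. Khoramian, Generalizations of the Hilbert-Weierstrass theorem and Tonelli-Morrey theorem: the regularity of solutions of differential equations and optimal control problems, arXiv preprint, July 2021.

[9] T. M. Lebair, J. Shen, Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv:1510.05314.

[10] E. Mammen, S. van de Geer, Locally adaptive regression splines, *Ann. Statist.* 25 (1997), 387–413.

[11] K. Papafitsoros, C.-B. Schönlieb, A combined first and second order variational approach for image reconstruction, *J. Math. Imaging Vision* 48 (2014), 308–338.

[12] A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.* 187 (2001), 59–137.

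[13] G. Stampacchia, On some regular multiple integral problems in the calculus of variations, *Comm. Pure Appl. Math.* 16 (1963), 383–421.
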